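# On the failure of smooth fit in degenerate testing and detection problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth fit for a finite-state Markov chain observed in Brownian noise, with a linear running cost and finitely many terminal decisions. Consider a stopping set with nonempty interior, and a boundary point in the open simplex at which the best decision is unique and the effective cost of waiting is positive. We show that the Bayes risk has a kink along the Stratonovich drift if and only if this drift points strictly outward through a supporting hyperplane containing the diffusion directions. No bracket condition or boundary regularity is assumed. It follows that smooth fit fails in tests between two finite hypotheses with constant observation cost, whenever the drifts are distinct and not cospherical and the relative interiors of the two convex hulls meet. In the Wiener disorder problem with finitely many nonzero post-change drifts, the risk is $C^1$ on the open simplex for all parameter values if and only if the origin is not in the relative interior of their convex hull. For equally likely drifts $\pm\mu$, disorder rate $\alpha$ and delay cost $c$, it is $C^1$ there if and only if $\alpha+c\ge(\sqrt6-2)\mu^2$.

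## 1 Introduction

We investigate the principle of smooth fit for the degenerate diffusions of sequential testing and quickest detection. A Markov chain $\theta$ on $\{0,\dots,n\}$ with generator $Q$ is hidden, and one observes
$$dX_t=\lambda_{\theta_t}\,dt+dW_t,\qquad X_0=0. \tag{1.1}$$
Here $W$ is a $k$-dimensional Brownian motion independent of $\theta$, and $\lambda_0,\dots,\lambda_n\in\mathbb R^k$. The posterior distribution $\Pi_t$ of $\theta_t$ is a diffusion, which is degenerate when $k<n$. Given a running cost $h$ and finitely many terminal costs $g^j$, the Bayes risk is
$$V(\pi)=\inf_\tau\mathbb E_\pi\Big[\int_0^\tau h\cdot\Pi_t\,dt+\min_j g^j\cdot\Pi_\tau\Big]. \tag{1.2}$$
Smooth fit is the assertion that $V$ is differentiable on the boundary of the stopping region. We ask at which boundary points it is true.

Smooth fit holds in the two classical problems with two states [19]. Reference [4] treats several simple hypotheses, mainly in the elliptic case. The general tool is [7], which derives differentiability from probabilistic regularity of the boundary. For elliptic generators this regularity follows from convexity of the stopping sets; see [12]. Degenerate problems have been analyzed individually, for example three hypotheses in [21], the sign of a drift in [8], and a change in several coordinates in [11]. Random post-change drifts are studied in [9] and, for two drifts of opposite signs, in [17]. The latter includes a smooth-fit principle. Our results show that exceptional points must be allowed in that model if smooth fit means differentiability. For Poisson observations, smooth fit is known to fail in examples where the motion between jumps leaves the stopping region [2, 19].

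Our question is motivated by Bayraktar and Wang [3]. They write the generator of $\Pi$ as $D_0+\frac12\sum_m D_m^2$, give conditions for it to be hypoelliptic, and deduce that $V$ is smooth in the continuation region. They point out that smooth fit does not follow from this, and obtain it under additional hypotheses that include probabilistic regularity of every boundary point. We are not aware of an earlier criterion for smooth fit in the general model (1.1).

Our main contribution is such a criterion, valid at the boundary points described in the abstract (Assumption 2.1). Call a supporting hyperplane of the stopping set *characteristic* if it contains the directions $D_1,\dots,D_k$. In Theorem 4.8 we show that $V$ has a kink along $D_0$ exactly when $D_0$ points strictly outward through some characteristic hyperplane. If $D_0$ points strictly inward through all of them, then $V$ is differentiable. In the hypoelliptic testing case of [3], these two alternatives are exhaustive.

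The sign condition resembles Fichera's classification of boundary points [18], but it depends on optimality. A diffusion can enter a prescribed convex set immediately from a characteristic point with outward drift (Example 6.1).

We next show that kinks occur in standard problems. In Theorem 5.3 we prove that smooth fit fails, for every constant observation cost, when two hypotheses overlap and their drifts are distinct and not cospherical. This includes the two-sided test of a zero drift, whose generator is hypoelliptic. In Theorem 5.5 we determine the finite sets of nonzero post-change drifts for which the disorder problem always has a $C^1$ risk on the open simplex. In Proposition 6.4 we find the exact threshold in the symmetric two-sided problem. It comes from the sharp constant in a Burkholder–Davis–Gundy inequality [6].

The proof of the criterion uses concavity of $V$ to reduce the problem to a perturbed parabolic obstacle problem. We then use several known ideas, proving the versions we need: the Weiss and Monneau formulas [15, 20], the frequency formula for second blow-ups [13, 16], and the frequency gap of Franceschini and Savin [14]. The closest analytic work is that of Engelstein, Kim and Munoz [10] on the supercooled Stefan problem. They exclude stationary singular profiles of rank one or full rank, and give dimension bounds for the intermediate ranks. We must exclude every rank. The intermediate ones are handled by a comparison of contact sets (Lemma 4.6), summed over all scales.

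Section 2 formulates the problem, and Section 3 gives the reduction. Section 4 proves the criterion. Section 5 treats the testing and detection cases, and Section 6 contains examples.

## 2 Problem formulation

Put $\bar n=\{0,\dots,n\}$, $[n]=\{1,\dots,n\}$ and $\mathcal O=(0,\infty)^{n+1}$, and let $e_0,\dots,e_n$ be the standard basis. Until Section 5, the dimensions, the drifts and $Q$ are arbitrary. The vectors $h$ and $g^j$ have nonnegative entries. The infimum in (1.2) is over bounded stopping times of $X$; allowing all finite ones gives the same value.

Define
$$\Lambda_m=\operatorname{diag}(\lambda_{0m},\dots,\lambda_{nm})\quad(m\in[k]),\qquad \Lambda_0=Q^T-\tfrac12\sum_{m=1}^k\Lambda_m^2,\qquad x\cdot\Lambda=\sum_{m=1}^kx_m\Lambda_m .$$
Let $X$ be a standard Brownian motion under the reference measure $\mathbb P$, and let $Z$ solve the Zakai equation
$$dZ_t=\Lambda_0Z_t\,dt+\sum_{m=1}^k\Lambda_mZ_t\circ dX^m_t,\qquad Z_0=I. \tag{2.1}$$
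The matrix $Z_t$ is nonnegative and preserves $\mathcal O$. Moreover $\Pi_t=Z_t\pi/|Z_t\pi|_1$, and $|Z_t\pi|_1$ is the density of $\mathbb P_\pi$ with respect to $\mathbb P$ on the observations up to time $t$ [1]. Thus $V$ extends to the closed orthant by
$$V(\rho)=\inf_\tau\mathbb E\Big[\int_0^\tau h\cdot Z_t\rho\,dt+\min_jg^j\cdot Z_\tau\rho\Big]. \tag{2.2}$$
This function is continuous, concave and homogeneous of degree one.

Fix a decision $j$ and set
$$u(\rho)=g^j\cdot\rho-V(\rho),\qquad S=S_j=\{u=0\},\qquad f=h+Qg^j .$$
Then $u$ is nonnegative and sublinear, and $S$ is a closed convex cone. We call $f$ the effective cost of waiting. Let $\tau_\rho$ be the first entry time of $Z_t\rho$ into the stopping region $\bigcup_iS_i$. By the general theory of optimal stopping [19],
$$u(Z_t\rho)-\int_0^tf\cdot Z_s\rho\,ds\quad\text{is a supermartingale, and a martingale up to }\tau_\rho. \tag{2.3}$$
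Hence, for every bounded stopping time $\tau\le\tau_\rho$ and every $\rho'$,
$$u(\rho')-u(\rho)\ge\mathbb E\Big[u(Z_\tau\rho')-u(Z_\tau\rho)-\int_0^\tau f\cdot Z_s(\rho'-\rho)\,ds\Big]. \tag{2.4}$$

A *boundary point* is a point $\pi\in\mathcal O\cap\partial S$; its normalization is irrelevant. *Smooth fit* holds at $\pi$ if $V$ is differentiable there, that is, if the subdifferential $\partial u(\pi)$ is $\{0\}$.

A *normal* at $\pi$ is a vector $\ell\ne0$ with $\ell\cdot\pi=0$ and $\ell\cdot\rho\le0$ on $S$. It is *characteristic* if $\ell\cdot\Lambda_m\pi=0$ for all $m\in[k]$. We write
$$\beta(\ell)=\ell\cdot\Lambda_0\pi=\sum_{i=0}^n\pi_i\Big((Q\ell)_i-\tfrac12|\lambda_i|^2\ell_i\Big).$$
Normalizing (2.1) shows that $D_m(\pi)$ equals $\Lambda_m\pi$ modulo $\pi$, and that $D_0(\pi)$ equals $\Lambda_0\pi$ modulo $\pi,\Lambda_1\pi,\dots,\Lambda_k\pi$. So $\beta(\ell)=\ell\cdot D_0(\pi)$ for a characteristic normal.

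**Assumption 2.1.** The boundary point $\pi$ satisfies:

1. $g^j\cdot\pi<g^i\cdot\pi$ for all $i\neq j$;
2. $f\cdot\pi>0$;
3. $S$ has nonempty interior.

We call such a point *proper*. The first condition ensures that a kink of $V$ is not inherited from the terminal cost.

## 3 A change of coordinates

In Sections 3 and 4, $c$ and $C$ denote positive constants that may change from line to line. Fix a boundary point $\pi$. For $(x,t)$ near the origin of $\mathbb R^k\times\mathbb R$, put
$$\Gamma(x,t)=e^{x\cdot\Lambda}(\pi+t\Lambda_0\pi),\qquad U=u\circ\Gamma,\qquad \mathcal H=\partial_t+\tfrac12\Delta_x .$$
We call a function *caloric* if $\mathcal H$ annihilates it. Since $u$ is convex, it is Lipschitz near $\pi$, and $U$ is Lipschitz near the origin.

The process $Y_s=e^{-X_s\cdot\Lambda}Z_s$ solves $\dot Y=e^{-X\cdot\Lambda}\Lambda_0e^{X\cdot\Lambda}Y$. Therefore, as long as $s$ and $X_s^*=\sup_{[0,s]}|X|$ are at most one,
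$$Z_s\Gamma(x,t)=\Gamma(x+X_s,t+s)+O\big(s(|x|+|t|+s+X^*_s)\big). \tag{3.1}$$
For small $\eta>0$, let $\varsigma_\eta$ be the first time at which $|X_s|^2+s=\eta^2$. Up to this time $Z_s=I+O(\eta)$. For every stopping time $\tau$, optional sampling gives
$$\eta^2\,\mathbb P(\varsigma_\eta\le\tau)\le(k+1)\,\mathbb E[\tau\wedge\varsigma_\eta]. \tag{3.2}$$

**Lemma 3.1.** *At any boundary point, every nonzero $\ell\in\partial u(\pi)$ is a characteristic normal. If $\pi$ is proper, then near the origin $U\in W^{2,1}_q$ for all $q<\infty$, and*
$$\mathcal HU=(f\cdot\pi)1_{\{U>0\}}+O(|x|+|t|),\qquad U\le C(|x|^2+|t|).$$

*Proof.* Extend $U$ to a bounded continuous function. As $s\downarrow0$, the quotients
$$s^{-1}\big(\mathbb EU(x+X_s,t+s)-U(x,t)\big)$$
converge to $\mathcal HU$ as distributions. Put $\rho=\Gamma(x,t)$. By (3.1), the Lipschitz bound and $\mathbb P(\varsigma_\eta<s)=o(s)$, they equal
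$$s^{-1}\big(\mathbb Eu(Z_{s\wedge\varsigma_\eta}\rho)-u(\rho)\big)+O(|x|+|t|)+o(1). \tag{3.3}$$
By (2.3), the first term is at most $f\cdot\rho+o(1)$. Since $U_t$ is bounded, $\Delta U(\cdot,0)\le C$, and the mean of $U(\cdot,0)$ over the ball $B_r$ is at most $Cr^2$.

If $\ell\in\partial u(\pi)$, homogeneity gives $\ell\cdot\pi=0$ and $\ell\cdot\rho\le u(\rho)$ for all $\rho$. Thus $U(x,0)\ge(\ell\cdot e^{x\cdot\Lambda}\pi)^+$. The bound on the mean forces the linear part of $\ell\cdot e^{x\cdot\Lambda}\pi$ to vanish. This proves the first assertion.

If $\pi$ is proper, the stopping region coincides with $S$ near $\pi$. As $u\ge0$, the first term of (3.3) is then at least
$$s^{-1}\,\mathbb E\int_0^{s\wedge\varsigma_\eta\wedge\tau_\rho}f\cdot Z_{s'}\rho\,ds'.$$
This is nonnegative, and tends to $f\cdot\rho$ if $u(\rho)>0$. So $\mathcal HU$ is bounded and has the stated form on $\{U>0\}$. Parabolic regularity gives $U\in W^{2,1}_q$, and hence $\mathcal HU=0$ a.e. on $\{U=0\}$. Finally, $U(\cdot,0)$ is nonnegative, vanishes at $0$ and has bounded Laplacian. Harnack's inequality gives $U(x,0)\le C|x|^2$, and the bound on $U_t$ completes the proof. ∎

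From now until the end of Section 4, $\pi$ is proper. Scale the costs so that $f\cdot\pi=1$, and multiply $U$ by a cutoff equal to one near the origin. With $\chi=1_{\{U=0\}}$, we then have on all of $\mathbb R^{k+1}$
$$\mathcal HU=1-\chi+O(|x|+|t|),\qquad |U_t|+|\Delta U|\le C,\qquad 0\le U\le C(|x|^2+|t|). \tag{3.4}$$
Write
$$U_r(x,t)=r^{-2}U(rx,r^2t),\qquad\chi_r(x,t)=\chi(rx,r^2t),\qquad\mathcal B_R=B_R\times(-R^2,R^2).$$
By (3.4), the family $U_r$ is locally uniformly precompact as $r\to0$. Its limit points are the *blow-ups*. Each blow-up $U_0$ has a continuous spatial gradient and solves $\mathcal HU_0=1_{\{U_0>0\}}$.

## 4 The criterion for smooth fit

We first show that $\beta\ge0$ on $\partial u(\pi)$. We then show that a characteristic normal with $\beta>0$ forces a subgradient with $\beta>0$.

### 4.1 The sign of a subgradient

The next proof is the classical argument for time monotonicity of global solutions; compare [5].

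**Lemma 4.1.** *We have $\beta(\ell)\ge0$ for every $\ell\in\partial u(\pi)$.*

*Proof.* Since $U(0,t)\ge\beta(\ell)t$ near $t=0$, a blow-up satisfies $U_0(0,-1)\ge-\beta(\ell)$ and $U_0(0,0)=0$. It suffices to prove $\partial_tU_0\ge0$.

Suppose that $m=\inf_{\{U_0>0\}}\partial_tU_0<0$. Take a minimizing sequence $z_i$ and rescale $U_0$ parabolically about $z_i$ by $U_0(z_i)^{1/2}$. The bounds on the time derivative and the Laplacian are preserved. By Harnack's inequality we obtain a limit solution $\tilde U$ with $\tilde U(0)=1$, whose time derivative attains its minimum $m$ at the origin.

This derivative is caloric on $\{\tilde U>0\}$. By the strong maximum principle, for small $x$ we have $\tilde U(x,t)=\tilde U(x,0)+mt$ from $t=0$ until $\tilde U(x,t)$ vanishes. At that time $\nabla\tilde U=0$. Hence $\nabla\tilde U(x,0)=0$ for small $x$, and $\mathcal H\tilde U(0)=m\ne1$, a contradiction. ∎

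### 4.2 Outward drift

Lemmas 4.2–4.7 are proved under the following hypothesis, which we will show to be contradictory.

> **(H)** Some characteristic normal $\ell$ has $\beta(\ell)>0$, but $\beta$ vanishes on $\partial u(\pi)$.

Since $\ell\cdot\Gamma(x,t)=\beta(\ell)t+O(|x|^2+|x||t|)$, there is $\delta>0$ such that for small $t>0$
$$\ell\cdot\Gamma(x,t)\ge ct,\quad\text{and hence}\quad U(x,t)>0,\qquad\text{when }|x|\le2\delta\sqrt t. \tag{4.1}$$

We use self-similar variables. Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. The operator
$$\mathcal A=\tfrac12(\Delta-\xi\cdot\nabla)+1$$
is self-adjoint, with eigenvalue $1-i/2$ on the Hermite polynomials of degree $i$. Let $\mathcal P$ be the set of nonnegative quadratic forms $p$ on $\mathbb R^k$ with $\frac12\Delta p=1$; these satisfy $\mathcal Ap=1$.

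For $p\in\mathcal P$ and $r=e^{-\sigma/2}$, put $w(\xi,\sigma)=U_r(\xi,1)-p(\xi)$. In these variables we abbreviate $\chi_r(\xi,1)$ to $\chi$. Then (3.4) gives, almost everywhere,
$$w_\sigma=\mathcal Aw+\chi+E,\qquad\|E\|\le Cr,\qquad\chi w_\sigma=0,\qquad\chi w=-\chi p. \tag{4.2}$$
The functions $w$, $w_\sigma$ and $\mathcal Aw$ are bounded in $L^2(\gamma)$, because (3.4) implies $|\nabla w|\le C(1+|\xi|)$. Set
$$\varepsilon=\varepsilon_r=\|w\|,\qquad\mathcal E=-\langle\mathcal Aw,w\rangle=\tfrac12\|\nabla w\|^2-\|w\|^2,\qquad y=w_\sigma-\tfrac12E.$$
With primes denoting derivatives in $\sigma$, (4.2) yields
$$\mathcal E'=-2\|y\|^2+\tfrac12\|E\|^2,\qquad\varepsilon\varepsilon'=-\mathcal E-\langle\chi,p\rangle+\langle E,w\rangle. \tag{4.3}$$

**Lemma 4.2.** *There is $p\in\mathcal P$ with $U(x,t)=p(x)+o(|x|^2+|t|)$. Moreover $\mathcal E\ge-Cr^2$, and*
$$\sup_{\mathcal B_{1/2}}|U_r-p|\le C(\varepsilon_r+r). \tag{4.4}$$

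*Proof.* By (H) and upper semicontinuity of $\partial u$, the derivative $U_t$ tends to zero at the origin. So every blow-up $U_0$ is independent of $t$. By (4.1), $\mathcal HU_0=1$ on a region that projects onto all of $\mathbb R^k$. Thus $\frac12\Delta U_0=1$ everywhere, and the bound $0\le U_0\le C|x|^2$ gives $U_0\in\mathcal P$.

The energy $\mathcal E$ does not depend on $p$, since differences of elements of $\mathcal P$ lie in $\ker\mathcal A$. Hence $\mathcal E\to0$, and (4.3) gives first $\mathcal E\ge-Cr^2$ and then $(\varepsilon^2)'\le Cr$. So $\varepsilon$ has a limit for each $p$. If $p$ is a blow-up, this limit is zero, and therefore the blow-up is unique.

As $U-p\le0$ where $\chi=1$, Kato's inequality gives $\mathcal H|U-p|\ge-C(|x|+|t|)$. On $\mathcal B_{1/2}$ it follows that
$$|U_r-p|(x,t)\le\mathbb E|U_r-p|(x+X_{1-t},1)+Cr.$$
The density of $x+X_{1-t}$ relative to $\gamma$ is bounded in $L^2(\gamma)$, which proves (4.4). ∎

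We fix this $p$. Let $K$ be the subspace $\{p=0\}$ and $d\ge1$ its codimension. The next lemma shows that the error $E$ is negligible compared with $w$.

**Lemma 4.3.** *There is $\kappa<\frac12$ such that $\varepsilon_r\ge cr^{2\kappa}$ for small $r$.*

*Proof.* Choose coordinates with $K\subset\{\xi_k=0\}$, and let $\Omega=\mathbb R^k\setminus\{\xi_k=0,\ |\xi|\ge\delta\}$. The function $|\xi_k|$ lies in $H_0^1(\Omega,\gamma)$ and has Rayleigh quotient $\frac12$ for $1-\mathcal A$. It is not smooth in $\Omega$, so it is not a minimizer. As $\Omega$ is connected, there is a smooth bounded domain $\omega\ni0$ with $\bar\omega\subset\Omega$ on which $1-\mathcal A$ has principal Dirichlet eigenvalue $\kappa<\frac12$. If $\psi>0$ is the eigenfunction, then $t^\kappa\psi(x/\sqrt t)$ is caloric.

Fix a small $t_0$. For $0<t<t_0/2$, let $\tau$ be the first $s$ with $X_s/\sqrt{t+s}\notin\omega$ or $t+s=t_0$. Optional sampling gives $\mathbb P(\tau=t_0-t)\ge ct^\kappa$, so $\mathbb E\tau\ge ct^\kappa$.

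Choose $\rho^\circ$ in the interior of $S$, so close to $\pi$ that $f\cdot\rho^\circ>0$. Put $\rho'=\Gamma(0,t)$ and $\rho=\rho'+\eta t\rho^\circ$. By (3.1), for $s\le\tau$,
$$Z_s\rho=\Gamma(X_s,t+s)+O\big((t+s)^{3/2}+\eta t\big).$$
At each point of $\bar\omega$, either $|\xi|\le\delta$ or $p(\xi)\ge c$. If $\eta$ and $t_0$ are small, then (4.1) gives $\ell\cdot Z_s\rho>0$ in the first case, and Lemma 4.2 gives $u(Z_s\rho)>0$ in the second. Hence $\tau\le\tau_\rho$.

For small $t_0$ we also have $Z_s\rho^\circ\in S$ and $f\cdot Z_s\rho^\circ\ge c$ up to time $\tau$. Sublinearity gives $u(Z_\tau\rho)\le u(Z_\tau\rho')$. By (2.4),
$$U(0,t)=u(\rho')\ge c\eta t\,\mathbb E\tau\ge ct^{1+\kappa}.$$
Since $p(0)=0$ and $2\kappa<1$, the claim follows from (4.4). ∎

Define
$$M=\tfrac12\int(\xi\xi^T-I)\,w\,\gamma\,d\xi,\qquad a=-\operatorname{tr}M,\qquad b=-\operatorname{tr}(M|_K),\qquad q_r(x,t)=x^TMx+at,$$
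where $M|_K$ is the restriction as a quadratic form. The polynomial $q_r$ is caloric, and $q_r(\cdot,1)$ is the projection of $w$ onto $\ker\mathcal A$.

**Lemma 4.4.** *As $r\to0$, we have $\varepsilon_{Rr}/\varepsilon_r\to1$ locally uniformly in $R>0$, and $\|w-q_r(\cdot,1)\|=o(\varepsilon_r)$. If $d=1$, every limit point of $w/\varepsilon$ is nonnegative on $K$.*

*Proof.* Put
$$N=\frac{\mathcal E}{\varepsilon^2},\qquad P=\frac{\langle\chi,p\rangle}{\varepsilon^2}\ge0,\qquad e=\frac{\langle E,w\rangle}{2\varepsilon^2},\qquad A=-\frac{\langle y,w\rangle}{\varepsilon^2}.$$
By (4.3), $A=N+P-e$ and $\varepsilon'/\varepsilon=e-A$. Since $\|y\|^2=\|y+Aw\|^2+A^2\varepsilon^2$, we obtain
$$N'=-\frac{2\|y+Aw\|^2}{\varepsilon^2}-2NP-2(P-e)^2+\frac{\|E\|^2}{2\varepsilon^2}.$$
By Lemma 4.3, $\vartheta=r/\varepsilon$ decays exponentially in $\sigma$. Also $|e|\le C\vartheta$ and $N\ge-C\vartheta^2$. Using $w_\sigma+Nw=y+Aw+\frac12E-(P-e)w$, we get
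$$N'\le-\frac{2\|y+Aw\|^2}{\varepsilon^2}-\frac{P^2}2+C\vartheta^2\le-c\,\frac{\|w_\sigma+Nw\|^2}{\varepsilon^2}+C\vartheta^2 .$$
Thus $N$ has a limit $N_\infty\ge0$, and $\|w_\sigma+Nw\|^2/\varepsilon^2$ is integrable at infinity.

Write $\hat w=w/\varepsilon$. It follows that, locally uniformly in $s$,
$$\varepsilon(\sigma+s)/\varepsilon(\sigma)\to e^{-N_\infty s},\qquad\|\hat w(\sigma+s)-\hat w(\sigma)\|\to0 .$$
Lemma 4.3 gives $N_\infty\le\kappa<\frac12$. The family $\hat w$ is bounded in $H^1(\gamma)$, and so precompact in $L^2(\gamma)$. Let $q$ be its limit along a sequence $\sigma_i$, so that $\|q\|=1$. Divide (4.2) by $\varepsilon$ and integrate over $[\sigma_i,\sigma_i+1]$. In the limit,
$$\mu:=-(\mathcal A+N_\infty)q$$
is a nonnegative measure in $H^{-1}(\gamma)$. It is supported on $K$ by Lemma 4.2. We claim that $\mu=0$.

If $d\ge2$, this holds because $K$ has zero capacity. Let $d=1$ and $K=\{\xi_k=0\}$. Since $w\ge0$ on $K$, the trace of $q$ on $K$ is nonnegative. Let $H_i$ be the orthonormal Hermite polynomials in $\xi_k$, and let $m=\int\gamma\,d\mu$. Then
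$$(i/2-1-N_\infty)\langle q,H_i\rangle=mH_i(0).$$
If $N_\infty=0$, the case $i=2$ gives $m=0$. Otherwise, the Gaussian mean of the trace of $q$ equals
$$\sum_i\langle q,H_i\rangle H_i(0)=m\sum_{i\ge0}\frac{4^{-i}\binom{2i}i}{i-1-N_\infty}=m\,\mathrm B\big(-1-N_\infty,\tfrac12\big),$$
where $\mathrm B$ is Euler's beta function, continued analytically. The last factor is negative for $0<N_\infty<\frac12$, so again $m=0$.

Hence $-N_\infty$ is an eigenvalue of $\mathcal A$. This forces $N_\infty=0$ and $q\in\ker\mathcal A$. ∎

We now sum the contact set over all smaller scales. Put
$$\bar\chi_r=2\int_0^r\chi_s\,\frac{ds}s,\qquad\nu_r(d\xi)=\bar\chi_r(\xi,1)\,d\xi .$$

**Lemma 4.5.** *We have $2\le d<k$. The quantities $a$, $b$ and $\int(1+|\xi|^2)\gamma\,d\nu_r$ lie between $c\varepsilon_r$ and $C\varepsilon_r$ for small $r$, and*
$$2a=\int(|\xi|^2-k)\gamma\,d\nu_r+o(\varepsilon_r),\qquad 2b=\int(|\xi|^2-k+d)\gamma\,d\nu_r+o(\varepsilon_r). \tag{4.5}$$

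*Proof.* By Lemma 4.2, $p(\xi)=o(1)(1+|\xi|^2)$ uniformly on $\{\chi=1,\ |\xi|\le r^{-1/2}\}$. Therefore
$$\langle\chi,p\rangle\le o(1)\langle\chi,1+|\xi|^2\rangle+Cr.$$
Test (4.2) against $1+|\xi|^2-(k+1)p$, which lies in $\ker\mathcal A$, and integrate from $\sigma$ to $\infty$. Since $r=o(\varepsilon)$, we obtain
$$\int(1+|\xi|^2)\gamma\,d\nu_r\le C\varepsilon,\qquad\int p\,\gamma\,d\nu_r=o(\varepsilon).$$
Testing against $\xi\xi^T-I$ in the same way gives
$$-2M=\int(\xi\xi^T-I)\gamma\,d\nu_r+O(r).$$
Taking traces proves (4.5). As $|M|\ge c\varepsilon$ by Lemma 4.4, we also get $\int(1+|\xi|^2)\gamma\,d\nu_r\ge c\varepsilon$.

By (4.4) and Lemma 4.4, $(U_r-p)/\varepsilon_r$ is locally bounded. By (4.1), its image under $\mathcal H$ is $o(1)$ near $\bar B_\delta\times\{1\}$. Interior estimates give $w-q_r(\cdot,1)=o(\varepsilon)$ uniformly on $\bar B_\delta$. Now $w\ge0$ on $K$. Evaluating at $0$, and averaging over the sphere of radius $\delta$ in $K$ when $K\ne\{0\}$, we find
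$$a\ge-o(\varepsilon),\qquad a\ge\frac{\delta^2}{k-d}\,b-o(\varepsilon).$$
The first inequality, (4.5) and the identity
$$|\xi|^2-k+d=\tfrac d{k+1}(1+|\xi|^2)+\big(1-\tfrac d{k+1}\big)(|\xi|^2-k)$$
give $b\ge c\varepsilon$. This excludes $d=k$, where $b=0$. It also excludes $d=1$, where Lemma 4.4 gives $b\le o(\varepsilon)$. The second inequality now gives $a\ge c\varepsilon$. The upper bounds on $a$ and $b$ are immediate. ∎

For $k\le2$ we have already reached a contradiction. For the remaining cases we show that a lower profile requires a larger contact set.

**Lemma 4.6.** *For every $R$, we have $\int_{\mathcal B_R}\chi_r=o(\varepsilon_r)$. Let $0\le\varphi\in C_c^\infty(\mathbb R^{k+1})$, and let $T_r$ be an average of finitely many translations by uniformly bounded vectors in $K\times\mathbb R$. Suppose that $T_rq_r-q_r\le-c\varepsilon_r$ on $\operatorname{supp}\varphi$ for small $r$. Then, for some $R\ge1$,*
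$$\int\varphi\,\chi_r\le\int\varphi\,T_r\chi_r+o(1)\int_{\mathcal B_R}\chi_r+Cr. \tag{4.6}$$

*Proof.* By (4.4) and Lemma 4.4, $\limsup_{r\to0}\sup_{\mathcal B_R}|U_r-p|/\varepsilon_r\le CR^2$. On a compact set disjoint from $K\times\mathbb R$, $\chi_r$ vanishes for small $r$. So, along subsequences, $(U_r-p)/\varepsilon_r$ converges off $K\times\mathbb R$ to a caloric function of quadratic growth.

Since $d\ge2$, the set $K\times\mathbb R$ is polar and hence removable. The limit is thus a caloric polynomial, and it is determined by its values at $t=1$. Lemma 4.4 gives
$$\|U_r-p-q_r\|_{L^1(\mathcal B_R)}=o(\varepsilon_r). \tag{4.7}$$
Testing $\chi_r=-\mathcal H(U_r-p-q_r)+O(r)$ against a cutoff proves the first assertion.

Let $F=T_rU_r-U_r$. Locally, $\mathcal HF=\chi_r-T_r\chi_r+O(r)$. On $\{F<0\}$ we have $\chi_r=0$, so Kato's inequality gives $\mathcal H(F\wedge0)\le Cr$. Writing $F=F^++F\wedge0$, we obtain
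$$\int\varphi(\chi_r-T_r\chi_r)\le C\int_{\operatorname{supp}\varphi}F^++Cr. \tag{4.8}$$

Take an open cylinder $\mathcal B\supset\operatorname{supp}\varphi$, and $R$ so large that $\mathcal B_R$ contains $\mathcal B$ and its translates. Put $m=\int_{\mathcal B_R}\chi_r+r$, so that $m=o(\varepsilon_r)$. On $\mathcal B$ write $F=F_1+F_2$, where $F_2$ is the heat potential with $\mathcal HF_2=1_{\mathcal B}\mathcal HF$, and $F_1$ is caloric. The heat kernel is locally in $L^s$ for $s=1+1/k$, so $\|F_2\|_{L^s(\mathcal B)}\le Cm$.

Since $T_rp=p$, (4.7) shows that the caloric function $F_1-(T_rq_r-q_r)$ is $o(\varepsilon_r)$ in $L^1(\mathcal B)$, and hence uniformly on $\operatorname{supp}\varphi$. There we have $F_1\le-c\varepsilon_r$, and
$$F^+\le(F_2-c\varepsilon_r)^+\le C\varepsilon_r^{1-s}|F_2|^s .$$
So the integral on the right of (4.8) is at most $Cm(m/\varepsilon_r)^{s-1}=o(m)$. ∎

**Lemma 4.7.** *For small $r$ and all $R\ge1$,*
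$$\int_{\mathcal B_R}\bar\chi_r+\nu_r(B_R)\le CR^{k+3}\varepsilon_r .$$

*Proof.* Let $J(r)=\int_{\mathcal B_1}\chi_r$, so that $\int_{\mathcal B_R}\chi_r=R^{k+2}J(Rr)$. Since $b\ge c\varepsilon_r$, there is a unit vector $v_r\in K$ with $v_r^TMv_r\le-c\varepsilon_r$. Let $T_r$ be translation by $(R_0v_r,3)$, and take $1_{\mathcal B_1}\le\varphi\le1_{\mathcal B_{\sqrt2}}$. On $\operatorname{supp}\varphi$,
$$T_rq_r-q_r\le(-cR_0^2+CR_0+C)\varepsilon_r.$$
For a large fixed $R_0$, Lemma 4.6 therefore gives some $R_1\ge1$ with
$$J(r)\le\int_{B_{R_0+2}\times(1,5)}\chi_r+o(1)J(R_1r)+Cr. \tag{4.9}$$
For $t>0$ we have the scaling identity
$$\bar\chi_r(x,t)=\bar\chi_{r\sqrt t}(x/\sqrt t,1). \tag{4.10}$$
Integrate (4.9) over the scales $s\in(r',r)$ against $ds/s$. By (4.10) and Lemma 4.5, the first term contributes at most $C\nu_{\sqrt5r}(B_{R_0+2})\le C\varepsilon_r$. The second is absorbed on the left, apart from $\int_r^{R_1r}J\,ds/s=o(\varepsilon_r)$. Letting $r'\to0$, we get $\int_0^rJ\,ds/s\le C\varepsilon_r$ for all $r$ below some $r_0$.

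If $Rr\le r_0$, then $\int_0^{Rr}J\,ds/s\le C\varepsilon_{Rr}\le CR\varepsilon_r$ by Lemma 4.4. If $Rr>r_0$, the same integral is at most $CRr\le CR\varepsilon_r$, because $J$ is bounded. This bounds $\int_{\mathcal B_R}\bar\chi_r$. Finally, $\nu_r$ increases with $r$, so (4.10) for $1<t<4$ gives $\nu_r(B_R)\le\int_{\mathcal B_{2R}}\bar\chi_r$. ∎

**Theorem 4.8.** *Let $\pi$ be a proper boundary point.*

1. *Every nonzero element of $\partial u(\pi)$ is a characteristic normal with $\beta\ge0$. Thus smooth fit holds if every characteristic normal has $\beta<0$, and in particular if there is none.*
2. *The function $V$ fails to be differentiable at $\pi$ in the direction $D_0(\pi)$ if and only if some characteristic normal has $\beta>0$.*

*Proof.* Part 1 combines Lemmas 3.1 and 4.1. The one-sided derivatives of $u$ along $D_0(\pi)$ are the minimum and maximum of $\beta$ on $\partial u(\pi)$, and the minimum is zero. So it remains to refute (H).

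Assume (H). By Lemma 4.5, $\Theta=\liminf_{r\to0}b/a$ lies in $[1,\infty)$. Choose $r_i\to0$ along which $b/a\to\Theta$ and $\nu_r/\varepsilon_r$ converges vaguely to a measure $\nu$. This measure is supported on $K$. By Lemma 4.7 it has polynomial growth and the Gaussian moments converge. Lemma 4.5 then gives $\nu\ne0$ and
$$\int\big[(|\xi|^2-k+d)-\Theta(|\xi|^2-k)\big]e^{-|\xi|^2/2}\,d\nu=0. \tag{4.11}$$

The first assertion of Lemma 4.6 shows that $(\nu_{r\sqrt t}-\nu_r)/\varepsilon_r\to0$ on bounded sets, locally uniformly in $t>0$. By (4.10), $\bar\chi_{r_i}/\varepsilon_{r_i}$ converges on $\{t>0\}$ to the measure $\bar\nu$ given by
$$\int\varphi\,d\bar\nu=\int_0^\infty\!\!\int\varphi(\sqrt t\,\xi,t)\,t^{k/2}\,\nu(d\xi)\,dt .$$

Let $v_1,\dots,v_{k-d}$ be an orthonormal basis of $K$, and fix $0<\Theta'<\Theta$ and $\eta>0$. Let $T$ be the average of the translations by $(\pm\eta v_i,\ \Theta'\eta^2/(k-d))$. For all small $r$,
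$$Tq_r-q_r=\frac{\eta^2}{k-d}(\Theta'a-b)\le-c\varepsilon_r .$$
Integrate (4.6) over all scales below $r_i$ and divide by $\varepsilon_{r_i}$. The errors vanish in the limit by Lemma 4.7, so $T\bar\nu\ge\bar\nu$ on $\{t>0\}$. Letting $\eta\to0$ and then $\Theta'\uparrow\Theta$, we obtain
$$\int\big(\tfrac12\Delta_K\varphi-\Theta\,\partial_t\varphi\big)\,d\bar\nu\ge0\qquad\text{for }0\le\varphi\in C^\infty_c(\{t>0\}),$$
where $\Delta_K$ is the Laplacian along $K$.

Take $\varphi=\zeta(t)t^{-k/2}\psi(x/\sqrt t)$ with $\zeta\ge0$ compactly supported in $(0,\infty)$. The term containing $\zeta'$ integrates to zero, which leaves
$$\int\big(\Delta_K\psi+\Theta\,\xi\cdot\nabla\psi+\Theta k\psi\big)\,d\nu\ge0 .$$
By polynomial growth, this holds for every nonnegative Schwartz function $\psi$. Choose
$$\psi=e^{-|\xi|^2/2}-e^{-\Theta|\xi|^2/2},$$
which is nonnegative because $\Theta\ge1$. The first Gaussian contributes zero by (4.11). On $K$, the differential expression multiplies the second Gaussian by $\Theta d$. Hence
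$$-\Theta d\int e^{-\Theta|\xi|^2/2}\,d\nu\ge0,$$
which contradicts $\nu\neq0$. ∎

**Remark 4.9.** If no characteristic normal has $\beta>0$ but one has $\beta=0$, the theorem gives differentiability along $D_0,\dots,D_k$. It does not decide the other directions. The condition $f\cdot\pi>0$ cannot be dropped from part 2; see the end of Section 6.

## 5 Consequences for testing and detection

From now on $c>0$ denotes a cost.

### 5.1 The testing case

Let $Q=0$ and $h=(c,\dots,c)$, and let the drifts be pairwise distinct. Denote the space of affine dependences among the drifts by
$$\mathcal Z=\Big\{z\in\mathbb R^{n+1}:\ \sum_iz_i=0,\ \sum_iz_i\lambda_i=0\Big\}.$$
A normal $\ell$ is characteristic exactly when $z=(\ell_i\pi_i)_i$ lies in $\mathcal Z$, and then
$$\beta(\ell)=-\tfrac12\sum_iz_i|\lambda_i|^2. \tag{5.1}$$
This functional vanishes identically on $\mathcal Z$ exactly when $|\lambda_i|^2$ is an affine function of $\lambda_i$, that is, when the drifts lie on a sphere.

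**Corollary 5.1.** *Suppose that $n=k+1$ and that Hörmander's condition holds. Then $\mathcal Z$ is spanned by a vector $z$ with $\sum_iz_i|\lambda_i|^2<0$. Smooth fit fails at a proper boundary point $\pi$ if and only if $(z_i/\pi_i)_i$ is a normal at $\pi$.*

*Proof.* The characterization in [3, Theorem 4.4] says that the vectors $(1,\lambda_i,|\lambda_i|^2)$ form a basis of $\mathbb R^{k+2}$. Thus $\dim\mathcal Z=1$, and no characteristic normal has $\beta=0$. Apply Theorem 4.8. ∎

The next lemma produces boundary points with a prescribed normal. We write $\rho(I)=\sum_{i\in I}\rho_i$.

**Lemma 5.2.** *Let $I,I'$ be a partition of $\bar n$ into nonempty sets. Let $S$ be a closed convex cone in the orthant such that, for some $\eta,C>0$,*
$$\{\rho\ge0:\rho(I')\le\eta\rho(I)\}\subset S\subset\{\rho(I')\le C\rho(I)\}.$$
*If $z$ is negative on $I$, positive on $I'$ and has sum zero, then $(z_i/\pi_i)_i$ is a normal at some $\pi\in\mathcal O\cap\partial S$.*

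*Proof.* Normalize $\sum_{I'}z_i=1$. For $y\in(0,\infty)^I$ put
$$G(y)=\prod_{i\in I}y_i^{-z_i},\qquad \tilde G(\rho)=\prod_{i\in I'}\rho_i^{z_i},\qquad m(y)=\max\{\tilde G(\rho):\rho\in S,\ \rho|_I=y\}.$$
The function $m$ is concave, homogeneous of degree one, and comparable to $|y|$. As $G$ vanishes on the boundary of the orthant, $m/G$ attains a positive minimum $L$ at some $y^*\in(0,\infty)^I$. Let $\pi$ attain $m(y^*)$. Then $\tilde G(\pi)>0$, so $\pi\in\mathcal O$.

The smooth function $LG$ touches the concave function $m$ from below at $y^*$. So $L\nabla G(y^*)$ is a supergradient of $m$ there. Consequently $\tilde G(\rho)-L\nabla G(y^*)\cdot\rho|_I$ attains its maximum over $S$ at $\pi$. Its gradient at $\pi$ is therefore a normal, and it equals $\tilde G(\pi)(z_i/\pi_i)_i$. ∎

**Theorem 5.3.** *Consider testing $\theta\in I_0$ against $\theta\in I_1$, where $I_0,I_1$ partition $\bar n$, and where $g^j_i=0$ for $i\in I_j$ and $g^j_i>0$ otherwise. Suppose that the drifts are distinct and do not lie on a sphere, and that the relative interiors of $\operatorname{conv}\{\lambda_i:i\in I_0\}$ and $\operatorname{conv}\{\lambda_i:i\in I_1\}$ meet. Then, for every $c>0$, smooth fit fails at some boundary point. For small $c$, every boundary point is proper.*

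*Proof.* The solution of the problem with two simple hypotheses [19] gives $\eta>0$ such that $S_j$ contains $e_i$ and $e_i+\eta e_m$ for all $i\in I_j$ and $m\notin I_j$. By convexity, $S_j$ contains every $\rho\ge0$ with $\rho(I_{1-j})\le\eta\rho(I_j)$. Also $g^j\cdot\rho\le g^{1-j}\cdot\rho$ on $S_j$. So $S_j$ has nonempty interior and satisfies the hypothesis of Lemma 5.2 with $I=I_j$.

The vectors in $\mathcal Z$ that are negative on $I_0$ and positive on $I_1$ form a nonempty open subset of $\mathcal Z$. Hence (5.1) is nonzero at one of them, say $z$. Apply Lemma 5.2 to $(S_0,z)$ or to $(S_1,-z)$, whichever makes $\beta$ positive. If the resulting point is proper, Theorem 4.8 applies. If it is not, then $V(\pi)=g^0\cdot\pi=g^1\cdot\pi$, and $V$ has the two distinct supergradients $g^0$ and $g^1$.

Finally, tests of fixed length show that $V\to0$ uniformly on the simplex as $c\to0$. The terminal cost is bounded away from zero where $g^0\cdot\pi=g^1\cdot\pi$. For small $c$, such points are therefore not in the stopping region. ∎

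When $k=1$, the geometric assumptions hold unless all drifts of one hypothesis lie to the left of all drifts of the other.

### 5.2 The detection case

We first show, in the general setting of Section 2, that smooth fit propagates to the continuation region without any bracket condition.

**Lemma 5.4.** *Suppose that $\tau_\pi<\infty$ $\mathbb P_\pi$-a.s. for every prior $\pi\in\mathcal O$, and that $V$ is differentiable at every stopping point in $\mathcal O$. Then $V\in C^1(\mathcal O)$.*

*Proof.* For $|v_i|\le\rho_i$ and $0<\eta\le1$, put
$$\Xi_\eta(\rho,v)=\eta^{-1}\big(2V(\rho)-V(\rho+\eta v)-V(\rho-\eta v)\big).$$
This quantity is nondecreasing in $\eta$ and lies in $[0,C|\rho|_1]$. Let $\tau=\tau_\pi\wedge\tau_{\pi+\eta v}\wedge\tau_{\pi-\eta v}\wedge T$. The linear terms in (2.3) cancel, so
$$\Xi_\eta(\pi,v)=\mathbb E\,\Xi_\eta(Z_\tau\pi,Z_\tau v).$$
The continuation region is open, so $\tau\to\tau_\pi\wedge T$ as $\eta\to0$. By monotonicity in $\eta$ and the differentiability assumption, the integrand tends to zero on $\{\tau_\pi\le T\}$. It is dominated by $C\sup_{t\le T}|Z_t\pi|_1$. Therefore
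$$\Xi_{0+}(\pi,v)\le C\,\mathbb E\big[|Z_T\pi|_1;\tau_\pi>T\big]=C\,\mathbb P_\pi(\tau_\pi>T).$$
Letting $T\to\infty$ shows that the concave function $V$ is differentiable on $\mathcal O$, and hence $C^1$. ∎

In the disorder problem, $\lambda_0=0$ and the chain leaves state $0$ at rate $\alpha>0$. It then moves to an absorbing state $i\in[n]$ with probability $p_i$, where $\lambda_i\ne0$. There is one decision, with $g=e_0$, and $h=(0,c,\dots,c)$. So $V$ is the minimal sum of the false alarm probability and $c$ times the expected delay. In particular, $\tau_\pi$ is a.s. finite.

Here $f=(-\alpha,c,\dots,c)$. The likelihood ratios $\Phi^i=(Z\rho)_i/(Z\rho)_0$ satisfy
$$d\Phi^i=\alpha(p_i+\Phi^i)\,dt+\Phi^i\lambda_i\cdot dX,\qquad u(1,\phi)=\sup_\tau\mathbb E\int_0^\tau e^{-\alpha t}\Big(\alpha-c\sum_i\Phi_t^i\Big)dt. \tag{5.2}$$

**Theorem 5.5.** *In the disorder problem the following hold.*

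1. *If $0$ is not in the relative interior of $\operatorname{conv}\{\lambda_1,\dots,\lambda_n\}$, then $V\in C^1(\mathcal O)$ for all $\alpha$, $c$ and $p$.*
2. *Otherwise, let $m$ be any strictly positive probability vector with $\sum_im_i\lambda_i=0$, and let $L>0$ be the largest eigenvalue of $\Sigma=\sum_im_i\lambda_i\lambda_i^T$. If $\alpha+c<(\sqrt6-2)L$, then smooth fit fails at some boundary point.*

*Proof.* By (5.2), $f\cdot\rho\ge0$ on $S$. For a bound in the other direction we follow [9]. Let $\Psi$ be the value function in (5.2) for a single drift of size $\max_i|\lambda_i|$. It is convex, $C^1$ and piecewise $C^2$, and it vanishes beyond a finite threshold [19]. The process $\sum_i\Phi^i$ has the same drift coefficient as in that problem, and no larger volatility. Itô's formula gives $u(1,\phi)\le\Psi(\sum_i\phi_i)$. So the continuation region is bounded in the coordinates $\phi$, and $S$ contains $e_i$ and $e_i+\eta e_0$ for all $i\in[n]$ and some $\eta>0$.

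It follows that every normal has $\ell_0>0$ and $\ell_i<0$ for $i\in[n]$. A characteristic normal would give $\sum_{i\ge1}|\ell_i|\pi_i\lambda_i=0$ with strictly positive weights. This is impossible in case 1, and Lemmas 3.1 and 5.4 prove that case.

In case 2, let $\pi=(1,\phi)$ maximize $\prod_i\phi_i^{m_i}$ over the closure of the continuation region. The maximum is positive, so $\pi\in\mathcal O$. Put
$$F(\rho)=\rho_0-\prod_{i\ge1}(\rho_i/\phi_i)^{m_i}.$$
Then $\{F\le0\}\subset S$, and $\pi$ is a boundary point with $F(\pi)=0$.

We first show that $f\cdot\pi>0$. Otherwise $\pi$ minimizes $f\cdot\rho$ on $\{F\le0\}$, which gives $\phi_i=\alpha m_i/c$. Expanding (3.1), we find
$$f\cdot Z_t\pi=\alpha\Big[\tfrac12\big(X_t^T\Sigma X_t-t\operatorname{tr}\Sigma\big)+(\alpha+c)t\Big]+R_t,\qquad\mathbb E|R_t|=O(t^{3/2}).$$
Let $B$ be the component of $X$ along a top eigenvector of $\Sigma$, and let $\tau$ be a bounded stopping time of $B$. The expected integral of the main term up to $\tau$ is
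$$\frac\alpha{12}\Big[L\,\mathbb EB_\tau^4-\big(3L-6(\alpha+c)\big)\mathbb E\tau^2\Big]. \tag{5.3}$$
By Davis [6], the infimum of $\mathbb EB_\tau^4/\mathbb E\tau^2$ over stopping times with $0<\mathbb E\tau^2<\infty$ is the fourth power of the smallest positive zero of $x^4-6x^2+3$. This equals $15-6\sqrt6=3-6(\sqrt6-2)$, and by truncation bounded stopping times suffice. So (5.3) is negative for some $\tau$. Brownian scaling by $\eta$ multiplies (5.3) by $\eta^4$, while the remainder contributes $O(\eta^5)$. Thus $u(\pi)>0$, a contradiction.

Now suppose that smooth fit holds at $\pi$. Given $\epsilon>0$, the Lipschitz constant of $u$ is at most $\epsilon$ near $\pi$. Varying $\rho_0$ shows that $u\le\epsilon F^+$ there. The function $F$ is invariant under $e^{x\cdot\Lambda}$, so
$$F(Z_t\rho)=F(Y_t\rho)\le F(\rho)+Ct\qquad\text{for }t\le\varsigma_\eta,$$
with $C$ independent of $\epsilon$ and $\eta$. Choose $\eta$ small, take a continuation point $\rho$ close to $\pi$, and put $\tau=\tau_\rho\wedge\varsigma_\eta$. By (2.3) and (3.2),
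$$\tfrac12(f\cdot\pi)\,\mathbb E\tau\le\mathbb Eu(Z_\tau\rho)\le\epsilon\big((k+1)\eta^{-2}F^+(\rho)+C\big)\,\mathbb E\tau .$$
Divide by $\mathbb E\tau>0$ and let $\rho\to\pi$. This gives $f\cdot\pi\le2C\epsilon$, which is false for small $\epsilon$. ∎

**Remark 5.6.** In [3] the states are labeled so that $\lambda_0$ is a vertex of the convex hull of the drifts. Once $0$ denotes the pre-change state, this becomes a restriction, and it places the problem in case 1. In particular, case 1 covers the problem of [11] and [3, Example 6.2].

## 6 Examples

**Example 6.1** (The two-sided test). Let $k=1$, $\lambda_0=0$ and $\lambda_1=-\lambda_2=\mu>0$. We test $I_0=\{0\}$ against $I_1=\{1,2\}$. Hörmander's condition holds, and Corollary 5.1 applies with $z=(2,-1,-1)$. Every normal to $S_0$ has $\ell_0\le0$, so smooth fit holds at all proper points of the acceptance boundary. By the proof of Theorem 5.3, it fails somewhere on the rejection boundary for every $c>0$.

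At that point the normal $\ell=(z_i/\pi_i)_i$ satisfies
$$\ell\cdot Z_t\pi=2-2e^{-\mu^2t/2}\cosh(\mu X_t)=\mu^2(t-X_t^2)+O(t^2+X_t^4).$$
By the law of the iterated logarithm, the posterior immediately enters the open half-space $\{\ell\cdot\rho<0\}$, although $\beta(\ell)>0$. So outward drift does not make a boundary point of an arbitrary convex set irregular.

**Example 6.2** (Two crossing hypotheses). Let $k=2$, and test the drifts $(\pm1,0)$ against $(0,\pm2)$. Here $z=(1,1,-1,-1)$ and Hörmander's condition holds. Smooth fit fails at a point of $\partial S_1$ at which
$$\ell\cdot\Gamma(x,0)=2\cosh x_1-2\cosh2x_2 .$$
This changes sign, so the diffusion surface through the point is not contained in $S_1$. The short argument at the end of the proof of Theorem 5.5 relies on such a containment and does not apply here.

**Example 6.3** (The symmetric two-sided disorder problem). Let $k=1$, $n=2$, $\lambda_1=-\lambda_2=\mu>0$ and $p_1=p_2=\frac12$. Modulo $D_1$, the brackets $[D_1,D_0]$ and $[D_1,[D_1,D_0]]$ are nonzero multiples of $\partial_{\phi_1}-\partial_{\phi_2}$ and $\partial_{\phi_1}+\partial_{\phi_2}$. So the parabolic Hörmander condition holds for all parameters. In this example the constant in Theorem 5.5 is sharp.

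**Proposition 6.4.** *In Example 6.3, $V\in C^1(\mathcal O)$ if and only if $\alpha+c\ge(\sqrt6-2)\mu^2$. Otherwise smooth fit fails at exactly one boundary point in the open simplex, and this point has $\phi_1=\phi_2$.*

*Proof.* Rescale time so that $\mu=1$, and write $\phi_{1,2}=\frac\alpha{2c}\varrho e^{\pm\zeta}$. Then (5.2) becomes
$$d\zeta=-\frac c\varrho\sinh\zeta\,dt+dX,\qquad d\varrho=\big(c\cosh\zeta+(\alpha-\tfrac12)\varrho\big)dt,$$
$$u(1,\phi)=\alpha\sup_\tau\mathbb E\int_0^\tau e^{-\alpha t}(1-s_t)\,dt,\qquad s=\varrho\cosh\zeta .$$

*Points off the diagonal.* The pair $(|\zeta|,\varrho)$ solves a reflected equation with additive noise, in which each drift is nondecreasing in the other coordinate. Its flow therefore preserves the coordinatewise order, and $u(1,\phi)$ is nonincreasing in $|\zeta|$ and in $\varrho$.

By symmetry, consider a boundary point $\pi$ with $\zeta>0$. Let $\rho$ be a nearby point of differentiability, and put $\tau=\tau_\rho\wedge\varsigma_\eta$ with $\eta$ small and fixed. In (2.4), the difference $u(Z_\tau\rho')-u(Z_\tau\rho)$ is at least $-C|\rho'-\rho|$, and it is nonnegative unless $\tau=\varsigma_\eta$. By (3.2),
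$$|\nabla u(\rho)|\le C\,\mathbb E\tau.$$
For $\rho'=e^{-\epsilon\Lambda_1}\rho$ with small $\epsilon>0$, the same difference is always nonnegative, by the monotonicity above. Since $f\cdot\Lambda_1\pi>0$, (2.4) gives $\mathbb E\tau\le-C\,\nabla u(\rho)\cdot\Lambda_1\rho$.

Subgradients are convex combinations of limits of gradients. Hence $|\ell|\le-C\,\ell\cdot\Lambda_1\pi$ for all $\ell\in\partial u(\pi)$. By Lemma 3.1, smooth fit holds at $\pi$.

*The diagonal.* The diagonal meets $\partial S$ once, by convexity. Put $\kappa=\sqrt6-2$, so that $\kappa^2+4\kappa=2$. If $\alpha+c<\kappa$, Theorem 5.5 gives a kink, which must be at this point.

Let $\alpha+c\ge\kappa$. Choose positive $\alpha'\le\alpha$ and $c'\le c$ with $\alpha'+c'=\kappa$, and put $\varrho_0=2c'/(1-2\alpha')<1$. The region $\{\varrho\ge\varrho_0\}$ is invariant. With $y=\varrho^2$, the generator of $(s,y)$ is
$$\mathcal G=\tfrac12(s^2-y)\partial_s^2+(c+\alpha s)\partial_s+\dot y\,\partial_y,\qquad\dot y=2cs-(1-2\alpha)y .$$
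Set $x=s-1$ and $v=(1-y)/\kappa$, and define
$$w=\frac{((v-x)^+)^2}{2+\kappa+v}\quad\text{for }y\le1,\qquad w=0\quad\text{for }y\ge1 .$$
We claim that $(\mathcal G-\alpha)w\le x$ on $\{\varrho\ge\varrho_0\}$.

Where $w=0$ we have $x\ge0$, as required. Where $w>0$, we have $\varrho<1$; put $\vartheta=(v-x)/(2+\kappa+v)\in(0,1)$. The identity $s^2-y-x(2+\kappa+v)=(v-x)(\kappa-x)$ gives
$$(\mathcal G-\alpha)w-x=\vartheta\Big[\kappa-x-2(c+\alpha s)-\alpha(v-x)-(2-\vartheta)\frac{\dot y}\kappa\Big].$$
The bracket is decreasing in $\alpha$ and $c$, so we may take $(\alpha,c)=(\alpha',c')$. It then equals
$$-\kappa-(1+\alpha)x-\alpha v-(2-\vartheta)\dot y/\kappa .$$
It suffices to check the sign with the factor $2-\vartheta$ replaced by $2$ and by $0$. Both resulting expressions are decreasing in $s$, so we may take $s=\varrho$.

With the factor $2$, the expression is
$$\frac{1-\varrho}\kappa\big[\kappa(1+\alpha)+4c-(2-3\alpha)(1+\varrho)\big].$$
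This is nonpositive, because $\kappa(1+\alpha)\le2-3\alpha$ for $\alpha\le\kappa$, and $(2-3\alpha)\varrho\ge2(1-2\alpha)\varrho_0=4c$.

With the factor $0$, the expression is at most
$$-\kappa+(1-\varrho_0)\Big(1+\alpha-\frac\alpha\kappa\Big)=\frac{(1-2\kappa)(1+\alpha-\alpha/\kappa)-\kappa(1-2\alpha)}{1-2\alpha}.$$
The numerator is affine in $\alpha$, negative at $\alpha=0$ and zero at $\alpha=\kappa$. This proves the claim.

The Itô–Tanaka formula now gives $0\le u(1,\phi)\le\alpha w$ on $\{\varrho\ge\varrho_0\}$. Since $s\ge1$ on $S$, the diagonal boundary point is $s=y=1$. The function $w$ vanishes there to second order, so smooth fit holds. Lemma 5.4 completes the proof. ∎

Suppose finally that $(\sqrt6-2)\mu^2\le\alpha+c<\mu^2/2$. At the diagonal boundary point $\pi=(1,\phi)$, the vector $-f$ is then a characteristic normal with $\beta(-f)=\alpha(\mu^2/2-\alpha-c)>0$, and yet smooth fit holds. Of the conditions in Assumption 2.1, only $f\cdot\pi>0$ fails, so this condition is needed in Theorem 4.8.
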